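# How Much Can Model Averaging Guarantee When a Submodel Is True?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the limit experiment of Hjort and Claeskens (2003), the full-model estimator of a focus parameter is minimax. We ask how much risk reduction can be guaranteed when one of the smaller candidate models is known to hold, but not which one. Suppose that at most $s$ of the $q$ extra parameters are non-zero, and that $q-s\ge\log q$. For a well-conditioned covariance matrix, and a focus for which the extra parameters matter about equally, the best guaranteed reduction has order $\{(q-s)/s\}^2\log(1+s^2/q)$, in units of the variance saved by dropping one parameter. For orthogonal parameters with equal weights, and $s/q$ tending to a limit in $(0,1)$, we find the exact constant as the value of an extremal problem for characteristic functions. When the limit is at most $0.472$, the minimax risk is
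$$q-\{1+o(1)\}\,\frac{\pi^2\log q}{\arcsin^2\{s/(q-s)\}}.$$
The lower bound holds for all estimators, and a convex average of two submodel estimators attains it.

**KEY WORDS:** *focus parameter, limit experiment, model average estimators, positive definite functions, second-order minimaxity, sparsity*

## 1. Introduction and summary

Hjort and Claeskens (2003), henceforth HC, reduce the large-sample comparison of model average estimators to a normal problem. One observes $D\sim N_q(\delta,K)$ and estimates $\psi=\omega^t\delta$. Here $\delta$ measures the departures from a narrow model, and $\omega$ is determined by the focus parameter. In their Section 10.5, HC note that the full-model estimator $\omega^tD$ is minimax, and they ask for averaging schemes with other optimality properties.

**1.1. The question.** That minimax statement lets $\delta$ range over all of $\mathbb R^q$. A statistician who averages over submodels usually believes that many of the extra parameters are superfluous. Suppose this belief is exactly right, so that some submodel with at most $s$ extra parameters is true. How much smaller than the full-model risk can the maximum risk then be made?

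**1.2. An illustration.** Let $K=I$ and $\omega=(1,\ldots,1)^t$. This arises in an orthonormal regression when the focus is the mean response at a point where all extra covariates equal one. Suppose at most a third of the extra coefficients are non-zero.

The full model has risk $q$. A statistician who knew the right submodel would have risk at most $q/3$. All-subsets AIC and smoothed AIC have maximum risk of order $q^2$, because they act coordinatewise and their biases add up. We show that the best possible maximum risk is
$$q-\{36+o(1)\}\log q .$$
Thus knowing that two thirds of the parameters vanish is worth as much as being told the names of about $36\log q$ vanishing ones.

**1.3. Related work.** The closest results concern linear functionals of sparse normal means. Cai and Low (2004) study unions of convex parameter spaces. In the setting of Section 1.2, Collier, Comminges and Tsybakov (2017) show that the minimax risk has order $s^2\log(1+q/s^2)$. Xie and Huang (2025) obtain rates for general weight vectors. These results determine the risk up to constant factors. For $s\ge\sqrt q$ the rate of Collier et al. is $q$, and their estimator is the full-model one. Such rates do not tell whether the attainable reduction is a fixed fraction of $q$ or nothing at all. We know of no earlier determination of its size. Bickel (1983, 1984) treats a different criterion, that of doing well at one specified submodel while limiting the risk elsewhere.

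Several of our tools are borrowed. The squared cosine prior and the tangent correction come from the bounded normal mean problem (Levit, 1980; Bickel, 1981). Our information bound uses the identity of Brown (1971) and is a relative of the van Trees inequality. Moment matching in lower bounds goes back to Lepski, Nemirovski and Spokoiny (1999). Jin (2008) and Carpentier and Verzelen (2019) use empirical characteristic functions, at the frequencies used here, to estimate and test sparsity.

**1.4. The present article.** Section 2 defines the guaranteed gain and shows when it is positive. Section 3 bounds it from both sides for general $K$ and $\omega$. Section 4 gives the exact constant in the orthogonal, equally weighted case, along with estimators that attain it. Section 5 has concluding remarks, and the proofs are in Section 6.

## 2. A framework for guaranteed gains

**2.1. The limit experiment.** Let $K$ be known and positive definite. Rescaling the coordinates of $\delta$ does not change the submodels, so we take $K_{jj}=1$. Write $\lambda_-$ and $\lambda_+$ for the extreme eigenvalues of $K$, and put
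$$v=K\omega,\qquad v_-=\min_j|v_j|,\qquad v_+=\max_j|v_j|.$$
Submodel $S\subset\{1,\ldots,q\}$ has parameter set $\Theta_S=\{\delta:\delta_j=0\text{ for }j\notin S\}$ and maximum likelihood estimator $\hat\psi_S$. The variance it saves is
$$\beta_S=\omega^tK\omega-\operatorname{Var}\hat\psi_S=\operatorname{Var}(\omega^tD-\hat\psi_S).$$
Dropping parameter $j$ alone saves $v_j^2$.

The *guaranteed gain* on a set $\Theta$ is
$$\Delta(\Theta)=\omega^tK\omega-\inf_{\hat\psi}\sup_{\delta\in\Theta}E_\delta(\hat\psi-\psi)^2 .$$
The infimum is over all estimators. It therefore covers the limit versions of all the compromise, ridge and Bayesian schemes in HC. Their limiting risks contain a further common term $\tau_0^2$, which cancels in $\Delta$.

Write $\hat\psi=\omega^tD-g(D)$ and $X=\omega^t(D-\delta)$, so that the error is $X-g$. Clipping $g$ to $[-a,a]$ increases the risk by at most
$$4E\,X^2I\{|X|>a\},\tag{2.1}$$
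uniformly in $\delta$. We may therefore restrict attention to bounded $g$. For such $g$ the risk reduction at $\delta$ is
$$G(g,\delta)=2E_\delta Xg-E_\delta g^2=2\,\partial_vE_\delta g-E_\delta g^2,\tag{2.2}$$
where $\partial_v$ is the derivative in direction $v$. Thus $\Delta(\Theta)=\sup_g\inf_{\delta\in\Theta}G(g,\delta)$.

**2.2. Arbitrary lists of models.** A gain can be guaranteed exactly when every model on the list saves some variance.

**PROPOSITION 2.1.** *Let $\Theta=\bigcup_{S\in\mathcal A}\Theta_S$ for a non-empty list $\mathcal A$ of submodels. Then*
$$\frac2\pi\Big(\sum_{S\in\mathcal A}\beta_S^{-1/2}\Big)^{-2}\le\Delta(\Theta)\le\min_{S\in\mathcal A}\beta_S,$$
*where the left side is read as zero if some $\beta_S$ is zero.*

From now on $\Theta$ is the union of all submodels of size $s$, where $1\le s\le q-1$. We write $\Delta_{q,s}$ for its gain. The number of parameters known to vanish is $k=q-s$.

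## 3. The order of the gain

**3.1. Moving an atom.** Let $\epsilon_x$ be the unit mass at $x$ and $\phi$ the standard normal density. An *$(\ell,p)$-family* is a collection of probability measures $\nu_x$ on $\mathbb R$, indexed by $|x|\le\ell$, with $\nu_x\{x\}\ge p$. Put $f_x=\nu_x*\phi$.

We say that the family has *information at most $J$* if the following hold. It is measurable in $x$, and $f_x(z)$ is continuous in $x$. Outside a finite set of $x$ values, $f_x(z)$ has a bounded continuous $x$-derivative $\dot f_x(z)$, and $\int\dot f_x^2/f_x\,dz\le J$.

If the atom can travel far while the information stays small, little can be gained.

**LEMMA 3.1.** *Let $K=I$ and $v_+\le1$. If there is an $(\ell,p)$-family with information at most $J$, then*
$$\Delta_{q,s}\le\pi^2/\ell^2+qJ+4q^2\Pr\{\mathrm{Bin}(q,p)<k\}+420q^{-2}.$$

**LEMMA 3.2.** *For integers $n,N\ge1$ and $0<\eta\le\frac12$, there is an $(\ell,p)$-family with*
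$$\ell=\frac{N\eta}{6\sqrt n},\qquad p=\frac{1-\eta}{N},$$
*and information at most $36n2^{-n}$.*

**3.2. Two-sided bounds.** These lemmas give the right-hand inequality below. The left-hand one comes from an explicit additive correction to the full-model estimator.

**THEOREM 3.1.** *There is an absolute constant $C$ such that, for all $K$, $\omega$ and $1\le s\le q-1$,*
$$\frac{v_-^2}{2e\pi^2\lambda_+}\,\frac{k^2}{s^2}\log\Big(1+\frac{s^2}q\Big)\le\Delta_{q,s}\le C\,\frac{v_+^2}{\lambda_-}\,\frac{\max(k,\log q)^2}{s^2}\log\Big(1+\frac{s^2}q\Big).$$

**REMARK 3.1.** The bounds agree in order when $k\ge\log q$ and the ratios $\lambda_+/\lambda_-$ and $v_+/v_-$ are bounded. The upper bound needs no balance among the $v_j$. If $s$ is at least a fixed fraction of $q$ and $\lambda_-$ is bounded away from zero, then for every focus the guaranteed gain is $O(\log q)$ times the largest saving from dropping a single parameter. ■

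## 4. The exact constant

In this section $K=I$, $\omega=(1,\ldots,1)^t$, and $q\to\infty$ with $k/q\to p\in(0,1)$.

**4.1. An extremal problem.** Write $\mu\sim\nu$ if the Fourier transforms of the two measures agree on $[-1,1]$. Call an $(\ell,p)$-family *hidden* if $\nu_x\sim\nu_0$ for all $x$, and define
$$L(p)=\sup\{\ell:\text{ a hidden }(\ell,p)\text{-family exists}\}.$$
Let $\ell_*=1.109\ldots$ be the smallest positive root of $1-\cos\ell=\ell/2$, and put $p_*=1/(1+\sin\ell_*)=0.5276\ldots$.

**LEMMA 4.1.** *For every $p\in(0,1)$ we have $0<L(p)\le\pi/p$, and $pL(p)\to\pi$ as $p\to0$. For $p\ge p_*$,*
$$L(p)=\arcsin\{(1-p)/p\}.$$

**THEOREM 4.1.** *Under the assumptions of this section,*
$$\inf_{\hat\psi}\sup_{\delta\in\Theta}E_\delta(\hat\psi-\psi)^2=q-\Big\{\frac{\pi^2}{L(p)^2}+o(1)\Big\}\log q .$$
*The same expansion is attained by a convex combination, with data-dependent weights, of $\hat\psi_{S_+}$ and $\hat\psi_{S_-}$, where $S_\pm=\{j:\pm D_j>0\}$.*

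For $p=2/3$ we have $L(p)=\pi/6$, which gives the constant 36 of Section 1.2. The two models being averaged may have more than $s$ parameters.

**4.2. An explicit estimator.** When $p\ge p_*$, a single statistic suffices, namely the phase of the empirical characteristic function at one frequency. Put
$$T^2=\log q-\log\log q,\qquad\alpha=\arg\sum_{j=1}^q\exp(iTD_j).$$

**PROPOSITION 4.1.** *Let $p>\frac12$ and $\arcsin\{(1-p)/p\}<\ell<\ell'<\pi$. Let $\Gamma$ be continuously differentiable and $2\pi$-periodic, with $\Gamma(a)=(\pi/\ell')\tan\{\pi a/(2\ell')\}$ for $|a|\le\ell$. Then*
$$\hat\psi=\sum_{j=1}^qD_j-T\,\Gamma(\alpha)$$
*has risk $q-\{(\pi/\ell')^2+o(1)\}\log q$, uniformly on $\Theta$.*

For $p\ge p_*$, the constant here can be brought arbitrarily close to the optimal one.

## 5. Concluding remarks

**5.1. What the lower bounds say.** The bounds concern guarantees that hold over all of $\Theta$. They leave room for large gains at particular points, such as the narrow model. They are also statements about the limit experiment, in which the sample size has gone to infinity before $q$ does. The expansion in Theorem 4.1 is not a numerical approximation for moderate $q$: in Section 1.2, $36\log q$ exceeds $2q/3$ for $q$ below about 300.

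**5.2. What remains open.** For $k<\log q$ the bounds of Theorem 3.1 differ by a logarithmic factor. For the list of all proper submodels, with $K=I$ and unit weights, they place the gain between constant multiples of $q^{-2}\log q$ and $q^{-2}\log^3q$. We also have no closed form for $L(p)$ when $p<p_*$.

## 6. Proofs of lemmas and theorems

**PROOF OF PROPOSITION 2.1.** On the linear space $\Theta_S$, the estimator $\hat\psi_S$ is minimax with constant risk $\omega^tK\omega-\beta_S$. This gives the upper bound.

For the lower bound, assume all $\beta_S>0$ and put $B=\sum_S\beta_S^{-1/2}$. The statistic $Y_S=(\omega^tD-\hat\psi_S)/\beta_S^{1/2}$ is $N(y_S(\delta),1)$. Here $y_S=0$ on $\Theta_S$, and $\partial_vy_S=\operatorname{Cov}(Y_S,\omega^tD)=\beta_S^{1/2}$. Take $g=c\sum_S\beta_S^{-1/2}\operatorname{sign}Y_S$ with $c>0$. By (2.2), for $\delta\in\Theta$,
$$G(g,\delta)\ge4c\sum_S\phi(y_S)-c^2B^2\ge4c\,\phi(0)-c^2B^2 .$$
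Maximising over $c$ gives $2/(\pi B^2)$. ■

**PROOF OF LEMMA 3.1.** Draw $t$ from the density $w(t)=\ell^{-1}\cos^2\{\pi t/(2\ell)\}$ on $[-\ell,\ell]$, for which $\int(w')^2/w=\pi^2/\ell^2$. Given $t$, let $\delta_j=tv_j+U_j$, with independent $U_j$ drawn from $\nu_{-tv_j}$. Each $\delta_j$ then vanishes with conditional probability at least $p$. The resulting prior $\Pi$ therefore has $\Pi(\Theta^c)\le\Pr\{\mathrm{Bin}(q,p)<k\}$.

Given $t$, the density of $D$ is $P_t(z)=\prod_jf_{-tv_j}(z_j-tv_j)$. For all but finitely many $t$,
$$\frac{\partial P_t}{\partial t}=-\partial_vP_t-S_tP_t,\qquad S_t(z)=\sum_{j:v_j\ne0}v_j\frac{\dot f_{-tv_j}}{f_{-tv_j}}(z_j-tv_j).$$
Let $m=\int wP_t\,dt$ be the marginal density. Integration by parts in $t$ gives
$$\frac{\partial_vm}{m}(D)=E\Big\{\frac{w'}{w}(t)-S_t(D)\,\Big|\,D\Big\}.$$
Since $\int|\dot f_x|\,dz\le J^{1/2}$, Fubini's theorem shows that $\int\dot f_x\,dz=0$ for almost all $x$. For almost every $t$, the terms of $S_t$ are thus conditionally independent with mean zero. Jensen's inequality yields $\int(\partial_vm)^2/m\le\pi^2/\ell^2+qJ$. For bounded $g$ it follows that
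$$\int G(g,\delta)\,d\Pi=\int(-2g\,\partial_vm-g^2m)\,dz\le\pi^2/\ell^2+qJ.\tag{6.1}$$

Now take any estimator and clip its $g$ to $[-q,q]$. As $\operatorname{Var}X\le q$, the cost (2.1) is at most $4EX^8/q^6\le420q^{-2}$. The clipped estimator has risk at most $4q^2$ everywhere. Its Bayes risk therefore exceeds the original maximum risk over $\Theta$ by at most $420q^{-2}+4q^2\Pi(\Theta^c)$. Combining this with (6.1) proves the lemma. ■

**PROOF OF LEMMA 3.2.** First let $N=1$. Put $A=\sqrt n/3$ and $\theta=n/A=3\sqrt n$, so that $\ell=\eta/(2\theta)\le A/4$. V. A. Markov's coefficient inequality gives $|P^{(r)}(0)|\le\theta^r\max_{[-A,A]}|P|$ for polynomials $P$ of degree at most $n$. By the Hahn–Banach and Riesz theorems there are signed measures $\sigma_1,\ldots,\sigma_n$ on $[-A,A]$ with
$$\int P\,d\sigma_r=P^{(r)}(0)/r!,\qquad\|\sigma_r\|\le\theta^r/r!,$$
for all such $P$. Since $\sum_r\ell^r\|\sigma_r\|\le e^{\eta/2}-1\le\eta$, there is a positive measure $\mu\ge\sum_r\ell^r|\sigma_r|$ of mass $\eta$. Define
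$$\nu_x=(1-\eta)\Big(\epsilon_x-\sum_{r=1}^nx^r\sigma_r\Big)+\mu .$$
This is a probability measure, and $\nu_x\ge(1-\eta)\epsilon_x$.

The measure $\dot\sigma_x=\sum_rrx^{r-1}\sigma_r$ represents $P\mapsto P'(x)$ and has norm at most $\theta e^{\theta\ell}\le2\theta$. Its moments $m_i=\int(y-x)^i\,d\dot\sigma_x(y)$ vanish for $i\le n$, except that $m_1=1$. Use the Hermite expansion
$$\phi(z-y)=\phi(z-x)\sum_{i\ge0}\mathrm{He}_i(z-x)(y-x)^i/i!.$$
In $\dot f_x$, the term with $i=1$ cancels the derivative of the atom, leaving
$$\dot f_x(z)=-(1-\eta)\,\phi(z-x)\sum_{i>n}\mathrm{He}_i(z-x)\,m_i/i!.$$
Now $f_x(z)\ge(1-\eta)\phi(z-x)$ and $e(A+\ell)^2\le25en/144<n/2$. By orthogonality,
$$\int\frac{\dot f_x^2}{f_x}\le\sum_{i>n}\frac{m_i^2}{i!}\le4\theta^2\sum_{i>n}\Big\{\frac{e(A+\ell)^2}{i}\Big\}^i\le36n2^{-n}.$$

For general $N$, let $\ell_1=\eta/(6\sqrt n)$ and $c_i=(2i-N-1)\ell_1$. Average, over $i=1,\ldots,N$, the translates by $c_i$ of $\nu_{[x-c_i]}$, where $[\cdot]$ denotes clipping to $[-\ell_1,\ell_1]$. For $|x|\le N\ell_1$ the average has mass at least $(1-\eta)/N$ at $x$. Away from the junctions only one component moves with $x$, so the information bound continues to hold. ■

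**PROOF OF THEOREM 3.1.** *The lower bound on the gain.* For $T>0$ let
$$h(z)=\frac2\pi\int_0^T\Big(1-\frac uT\Big)e^{u^2/2}\,\frac{\sin uz}u\,du,$$
and let $b$ be the same integral without the factor $e^{u^2/2}$. Then $Eh(D_j)=b(\delta_j)$ and $b'(y)=2(1-\cos Ty)/(\pi Ty^2)\ge0$. Hence $b(0)=0$, $b'(0)=T/\pi$ and $|b|\le1$. Also
$$|h-b|\le\pi^{-1}\int_0^Tue^{u^2/2}\,du,$$
so $|h|\le e^{T^2/2}$.

Put $H=\sum_j\operatorname{sign}(v_j)h(D_j)$. On $\Theta$ we have $|E_\delta H|\le s$ and $\partial_vE_\delta H\ge v_-kT/\pi$. Let $a_r\in\mathbb R^q$ hold the $r$th orthonormal Hermite coefficients of the $q$ summands, as functions of $D_j-\delta_j$. Then $\operatorname{Var}H=\sum_{r\ge1}a_r^tK^{\circ r}a_r$, where $K^{\circ r}$ is the entrywise power. The Schur product theorem, applied to $\lambda_+I-K$, gives $K^{\circ r}\preceq\lambda_+I$. Hence $\operatorname{Var}H\le\lambda_+qe^{T^2}$.

Taking $g=cH$ in (2.2) and optimising $c$, we find
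$$\Delta_{q,s}\ge\frac{v_-^2k^2T^2}{\pi^2(s^2+\lambda_+qe^{T^2})}.$$
Choose $T^2=\log(e+x)$ with $x=s^2/q$. As $\lambda_+\ge1$, the bracket in the denominator is at most $e\lambda_+(s^2+q)$. The claim follows from $x(1+x)^{-1}\log(e+x)\ge\frac12\log(1+x)$.

*Reduction of the upper bound to $K=I$.* Write $D=D'+D''$, with independent $D'\sim N_q(\delta,\lambda_-I)$ and $D''\sim N_q(0,K-\lambda_-I)$. Replacing $g$ by $E\{g(D)\mid D'\}$ preserves $E_\delta g$ and does not increase $E_\delta g^2$. By the last expression in (2.2), the gain for the pair $(K,v)$ is at most that for $(\lambda_-I,v)$. Since $\Theta$ is a cone, the latter equals $v_+^2/\lambda_-$ times the gain for $(I,v/v_+)$. The case $v=0$ is trivial, so we may assume $K=I$ and $v_+=1$. Put $\bar k=\max(k,\log q)$.

*The case $\bar k\ge q/80$.* It suffices to prove $\Delta_{q,s}\le C(q/s)^2\log(1+s^2/q)$. For $s\le\sqrt q$ this follows from $\Delta_{q,s}\le q$. For $s>\sqrt q$, use Lemmas 3.1 and 3.2 with
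$$N=1,\qquad\eta=s/(2q),\qquad n=\lceil\log_2(1+s^2/q)\rceil.$$
Chernoff's bound gives $\Pr\{\mathrm{Bin}(q,\eta)>s\}\le e^{-s/6}$, so
$$\Delta_{q,s}\le(144\pi^2+36)\,nq^2/s^2+4q^2e^{-s/6}+420q^{-2}.$$
The last two terms are bounded by an absolute constant, and the claim follows.

*The case $\bar k<q/80$.* Use the same lemmas with
$$N=\lfloor q/(80\bar k)\rfloor,\qquad\eta=\tfrac12,\qquad n=\lceil3\log_2q\rceil.$$
Now $qp\ge40\bar k$, so $\Pr\{\mathrm{Bin}(q,p)<k\}\le e^{-qp/8}\le q^{-5}$. Hence
$$\Delta_{q,s}\le144\pi^2n/N^2+(36n+424)q^{-2}\le C(\bar k/q)^2\log q .$$
Here $s>q/2$ and $q>80$, so $\log q\le2\log(1+s^2/q)$. ■

The remaining proofs use the Fejér kernel $F(y)=\int_{-1}^1(1-|u|)\cos(uy)\,du$. It satisfies $0\le F\le F(0)=1$ and $\int F=2\pi$. Write $F_\mu=F*\mu$. Then $F_\mu=F_\nu$ if and only if $\mu\sim\nu$.

**PROOF OF LEMMA 4.1.** *General bounds.* In a hidden family, $F_{\nu_0}(x)=F_{\nu_x}(x)\ge p$ for $|x|\le\ell$. Integration gives $2\ell p\le2\pi$.

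Conversely, fix $\theta\in(0,1)$. Choose $R$ so that the density $\theta F(\theta y)/(2\pi)$ gives mass at least $1-\theta$ to $[-R,R]$. Let $f$ be its convolution with the uniform density on $[-\ell-R,\ell+R]$. The transform of $f$ vanishes outside $(-\theta,\theta)$. With $a=2\pi/(1+\theta)$, Poisson summation shows that the measures
$$\nu_x=a\sum_{j\in\mathbb Z}f(x+ja)\,\epsilon_{x+ja}$$
all have the same transform as $f$ on $[-1,1]$. For $|x|\le\ell$ their mass at $x$ is at least $\pi(1-\theta)/\{(1+\theta)(\ell+R)\}$. Thus
$$L(p)\ge\frac{\pi(1-\theta)}{(1+\theta)p}-R,$$
and $pL(p)\to\pi$ follows.

*The arcsine upper bound.* Let $p>\frac12$. In a hidden family $\int\sin y\,d\nu_x(y)$ does not depend on $x$. Comparing $x$ with $-x$ gives
$$p\sin x-(1-p)\le-p\sin x+(1-p)\quad\text{for }0\le x\le\ell.$$
Hence $\ell\le\arcsin\{(1-p)/p\}$.

*Attainment.* Let $p\ge p_*$ and $\ell=\arcsin\{(1-p)/p\}$. Then $\ell\le\ell_*$ and $p=1/(1+\sin\ell)$. Put $\kappa=p\cos\ell$ and
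$$c(u)=\cos\ell u-\kappa\sin\ell|u|,\qquad|u|\le1 .$$
This is the correlation function of a delayed Langevin equation (Küchler and Mensch, 1992), although we shall not need that fact. The addition formulae give $c'(u)=-\ell c(1-u)$ for $0<u<1$.

On continuous, piecewise smooth functions on $[0,1]$, define the Hermitian form
$$\mathcal E(f,h)=\int_0^1(f'\bar h'-\ell^2f\bar h)\,du+\ell\{f(1)\bar h(0)+f(0)\bar h(1)\}.$$
We claim that it is non-negative for $\ell\le4/3$. By reflection symmetry it suffices to consider functions that are odd or even about $\frac12$. Put $Q=\int_{1/2}^1|f'|^2$. For odd $f$ we have $|f(1)|^2\le Q/2$ and $\int_{1/2}^1|f|^2\le Q/8$, so
$$\tfrac12\mathcal E(f,f)\ge(1-\ell/2-\ell^2/8)Q\ge0.$$
For even $f$, the inequality $|f|^2\le\frac32|f(1)|^2+3|f-f(1)|^2$ gives
$$\tfrac12\mathcal E(f,f)\ge(1-3\ell^2/8)Q+(\ell-3\ell^2/4)|f(1)|^2\ge0.$$

For $a\in(0,1)$ let $c_a=c(\cdot-a)$. It satisfies $c_a''=-\ell^2c_a$ away from $a$, and its derivative jumps by $-2\ell\kappa$ at $a$. Also $c_a'(1)=-\ell c_a(0)$ and $c_a'(0)=\ell c_a(1)$. Integration by parts therefore gives the reproducing identity
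$$\mathcal E(f,c_a)=2\ell\kappa f(a).$$

For $f(u)=e^{ixu}$ we have $\mathcal E(f,f)=x^2-\ell^2+2\ell\cos x$. Its derivative $2(x-\ell\sin x)$ changes sign at most once on $(0,\ell)$, and then from negative to positive. Its maximum over $|x|\le\ell$ is thus attained at $0$ or at $\ell$. Since $1-\cos\ell\le\ell/2$, that maximum is $2\ell\cos\ell$.

Apply the Cauchy–Schwarz inequality for $\mathcal E$ to this $f$ and to $h=\sum_j\bar z_jc_{a_j}$. The result is
$$p\,\Big|\sum_jz_je^{ixa_j}\Big|^2\le\sum_{j,l}z_j\bar z_l\,c(a_j-a_l)\qquad\text{for }|x|\le\ell .$$
So $c(u)-pe^{ixu}$ is positive definite on $(-1,1)$. By Krein's (1940) extension theorem, a continuous positive definite function on $(-1,1)$ agrees there with the Fourier transform of a finite positive measure. Call this measure $\mu_x$. Then $\nu_x=p\epsilon_x+\mu_x$ is a hidden $(\ell,p)$-family.

Finally, $L$ is non-increasing, so it is positive on all of $(0,1)$. ■

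**PROOF OF THEOREM 4.1.** Steps 1 and 2 prove the lower bound on the risk. Steps 3 to 5 construct the estimator.

*Step 1: enlarging the atom.* Let $0<\ell<L(p)$. We show that a hidden $(\ell,p')$-family exists for some $p'>p$.

Take a hidden family on a longer interval and contract it by a factor $1+\theta$. For small $\theta>0$ this gives a $(y,p)$-family, with $y>\ell$ and $\theta y<\pi$, whose transforms agree on $[-1-\theta,1+\theta]$. For $|x|\le\ell$ put $h_x(z)=\sin^2\{\theta(z-x)/2\}$. Then $h_x(x)=0$, and $h_x(y)\ge c_0>0$ uniformly in $x$.

As $h_x$ contains only the frequencies $0$ and $\pm\theta$, we have $h_x\nu_x\sim h_x\nu_y$. Hence the measures
$$\frac{(1-h_x)\nu_x+h_x\nu_y-c_0p\,\epsilon_y}{1-c_0p}$$
form a hidden $(\ell,p')$-family with $p'=p/(1-c_0p)$. Denote it again by $\nu_x$.

*Step 2: making the information small.* Choose $\zeta>0$ with $p'/(1+2\zeta)>p$. Constants in this step may depend on $\ell$, $\zeta$ and the family, but not on $T$ or $q$.

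Let $\rho$ be the Cauchy density, and let $\Psi$ be a real Schwartz function whose transform equals one on $[-1,1]$. For $x,x'\in[-\ell,\ell]$ we have $|\Psi(\cdot-x)-\Psi(\cdot-x')|\le C|x-x'|\rho$. Take a finite smooth partition of unity $\{\chi_i\}$ on $[-\ell,\ell]$, with $\chi_i$ supported within $\zeta/C$ of a point $x_i$ of that interval. Put $\mu_i=\nu_{x_i}-p'\epsilon_{x_i}$. Identifying densities with measures, define
$$\nu_x^\circ=p'\epsilon_x+\zeta\rho+\sum_i\chi_i(x)\big[\mu_i+p'\{\Psi(\cdot-x_i)-\Psi(\cdot-x)\}\big].$$
Then $\nu_x^\circ\ge p'\epsilon_x$ and $\nu_x^\circ\sim\nu_0+\zeta\rho$. Moreover, for Schwartz functions $H$,
$$\frac{d}{dx}\int H\,d\nu_x^\circ=p'H'(x)+\int H\,d\sigma_x,\qquad|\sigma_x|\le CM,\tag{6.2}$$
where $M$ is the probability measure proportional to $\rho+\sum_i\mu_i$.

For $T\ge\max(2,\ell)$, let a superscript $T$ denote the image of a measure under $y\mapsto y/T$. The measures
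$$\frac{(\nu^\circ_{Tx})^T+\zeta M^T*\rho}{1+2\zeta},\qquad|x|\le\ell/T,$$
form an $(\ell/T,\,p'/(1+2\zeta))$-family. Let $f_x$ be their convolutions with $\phi$. Since $\rho*\phi\ge\rho/C$, we have $f_x\ge(M^T*\rho)/C$.

Let $\chi$ be a smooth function equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Let $\phi_T$ have transform $e^{-u^2/2}\chi(|u|-T+1)$. Two integrations by parts in the inversion formula give
$$|\phi_T|+|\phi_T'|\le CT^3e^{-(T-1)^2/2}\rho.$$
The transform of $\phi-\phi_T$ is supported in $[-T,T]$, where the transforms of our measures do not depend on $x$. So only $\phi_T$ contributes to $\dot f_x$. Also $\rho(\cdot-x)\le CM^T*\rho$ for $|x|\le1$, because $M^T[-1,1]\ge M[-1,1]>0$. Thus (6.2) gives
$$|\dot f_x|\le CT^4e^{-(T-1)^2/2}\,M^T*\rho .$$
The information is therefore at most $J=CT^8e^{-(T-1)^2}$.

Take $T=(\log q)^{1/2}+2$, so that $qJ\to0$. The binomial term in Lemma 3.1 is exponentially small, and hence $\Delta_{q,s}\le\pi^2T^2/\ell^2+o(1)$. Letting $\ell\uparrow L(p)$ gives
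$$\limsup\Delta_{q,s}/\log q\le\pi^2/L(p)^2 .$$

*Step 3: a compactness argument.* Now fix $\ell>L(p)$. Let $\mathcal M$ be the space of sub-probability measures on $\mathbb R$, which is compact in the vague topology. The subset $\mathcal C=p\epsilon_0+(1-p)\mathcal M$ is also compact, and $F_\mu(y)$ is jointly continuous in $(\mu,y)$. Enumerate the rationals as $y_1,y_2,\ldots$ and set
$$d_n(\mu,r)=\min_{\nu\in\mathcal C}\max_{i\le n}|F_\mu(y_i+r)-F_\nu(y_i)|.$$
This is continuous in $(\mu,r)$ and non-decreasing in $n$.

If $d_n(\mu,r)=0$ for all $n$, compactness gives $\nu\in\mathcal C$ with $F_\mu(\cdot+r)=F_\nu$. The translate $\nu'$ of $\nu$ by $r$ then satisfies $\nu'\sim\mu$ and $\nu'\{r\}\ge p$. This cannot happen for every $r\in[0,2\ell]$, since centring and normalising would produce a hidden $(\ell,p)$-family.

The increasing open sets $\{\mu:\int_0^{2\ell}d_n(\mu,r)\,dr>0\}$ therefore cover $\mathcal M$. By compactness there are $n$ and $c_1>0$ such that
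$$\int_0^{2\ell}d_n(\mu,r)\,dr\ge c_1\quad\text{for all }\mu\in\mathcal M.\tag{6.3}$$

*Step 4: the estimator.* Put $T=(\log q)^{1/2}$ and $\mu=q^{-1}\sum_j\epsilon_{T\delta_j}$. The statistic
$$\hat F(y)=\frac1q\sum_j\int_{-1}^1(1-|u|)\,e^{T^2u^2/2}\cos\{u(y-TD_j)\}\,du$$
is unbiased for $F_\mu(y)$. Its standard deviation is at most $\int_{-1}^1q^{(u^2-1)/2}du$, which tends to zero.

Define $V(r)$ as $d_n(\mu,r)$ with $\hat F$ in place of $F_\mu$. Then $E|V(r)-d_n(\mu,r)|\to0$, uniformly in $r$ and $\delta$. On $\Theta$ we have $\mu\{0\}\ge k/q$, so $d_n(\mu,0)\le(p-k/q)_+\to0$.

For a constant $A>0$ define
$$\tau=\int_0^{2\ell}\exp\Big\{-A\int_0^rV(u)\,du\Big\}\,dr\in[0,2\ell].$$
Informally, $\tau/T$ measures how far the data can be shifted before they contradict $\delta\in\Theta$. Adding $t/T$ to every $D_j$ turns $V(r)$ into $V(r-t)$. Differentiating at $t=0$ gives
$$\partial_v\tau=T(1-R),\qquad R=\exp\Big\{-A\int_0^{2\ell}V(u)\,du\Big\}+AV(0)\tau\ge0 .$$
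By (6.3), $\limsup_q\sup_\Theta E_\delta R\le e^{-Ac_1}$.

Take $\ell'>\ell$ and $g=T\,\Gamma(\tau-\ell)$, where $\Gamma(a)=(\pi/\ell')\tan\{\pi a/(2\ell')\}$. Note that $2\Gamma'-\Gamma^2=(\pi/\ell')^2$. For each $q$, both $g$ and $\partial_vg$ are bounded, so (2.2) gives
$$G(g,\delta)=E_\delta(2\partial_vg-g^2)=T^2\big[(\pi/\ell')^2-2E_\delta\{\Gamma'(\tau-\ell)R\}\big].$$
Here $\Gamma'$ is bounded on $[-\ell,\ell]$. Let $q\to\infty$, then $A\to\infty$, and then $\ell,\ell'\downarrow L(p)$. This proves $\liminf\Delta_{q,s}/\log q\ge\pi^2/L(p)^2$.

*Step 5: convex weights.* Since $K=I$, we have $\hat\psi_S=\sum_{j\in S}D_j$. Clip the $g$ of Step 4 to the interval $[-\sum_jD_j^-,\sum_jD_j^+]$, which contains zero. The estimator then lies between $\hat\psi_{S_-}$ and $\hat\psi_{S_+}$, and so is a convex combination of them.

On $\Theta$, outside an event of exponentially small probability, at least $k/10$ of the $D_j$ exceed $1$ and at least $k/10$ fall below $-1$. As $|g|=O(T)$, the clipping is then inactive for large $q$. By the Cauchy–Schwarz inequality the risk changes by $o(1)$, uniformly on $\Theta$. A diagonal choice of $A$, $\ell$ and $\ell'$ gives a single sequence of such estimators that attains the expansion. ■

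**PROOF OF PROPOSITION 4.1.** Put $Y=q^{-1}e^{T^2/2}\sum_j\exp(iTD_j)$, so that $\alpha=\arg Y$. On $\Theta$,
$$|E_\delta Y-k/q|\le s/q,\qquad E_\delta|Y-E_\delta Y|^2\le1/\log q.$$
The disc $|z-p|\le1-p$ is a compact subset of the open sector $|\arg z|<\ell$. Hence $\Pr_\delta\{|\alpha|\le\ell\}\to1$ uniformly on $\Theta$.

Adding $t$ to every $D_j$ multiplies $Y$ by $e^{iTt}$, and $Y\neq0$ almost surely. For $g=T\,\Gamma(\alpha)$, formula (2.2) thus gives
$$G(g,\delta)=T^2E_\delta\{2\Gamma'(\alpha)-\Gamma(\alpha)^2\}.$$
The integrand is bounded, and it equals $(\pi/\ell')^2$ when $|\alpha|\le\ell$. ■
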